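# Convergence of feature-weighted clustering with inner product induced norm based dissimilarity measures: a short proof and its exact scope

Claude

*Autonomous unpublished manuscript*

**Abstract** Saha and Das (2017, Theorem 8) state that their feature-weighted hard and fuzzy clustering algorithms either terminate at a blockwise optimal point or have a subsequence converging to one. Their argument uses fourteen preliminary results, the closed graph theorem and Zangwill's theorem. We give a proof from two elementary lemmas and one convergent subsequence. It establishes the theorem under its printed hypotheses. Those hypotheses, however, can hold only in dimension one, so we work with a larger class of measures that contains all the original examples in every dimension. For this class the unconditional statement is false, as a four-point dataset shows. We prove that the conclusion holds if and only if the smallest determinant of the clusters' weighted scatter matrices does not tend to zero.

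**Keywords** Hard and fuzzy clustering · Feature weighting · Inner product induced norm · Alternating optimization · Convergence analysis

## 1 Introduction

Partitional clustering algorithms commonly improve one group of variables at a time. The $k$-means and Fuzzy C-Means (FCM) algorithms alternate between memberships and cluster representatives. Gustafson and Kessel (1978) added, for each cluster, a norm-inducing matrix of fixed determinant. Saha and Das (2017), cited below as SD, added feature weights and admitted a general class of dissimilarity measures based on an Inner Product Induced Norm (IPIN).

The main result of SD, their Theorem 8, says that the iterates terminate in, or have a subsequence converging to a point of, a set $\mathcal T$ of optimal points. The contributions of this article are as follows.

1. We prove this conclusion, in every dimension, for each run whose clusters do not collapse (Theorem 1). The proof needs no continuity of the update maps.
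2. We deduce Theorem 8 of SD under its printed hypotheses (Theorem 2).
3. We show that the absence of collapse is also necessary (Theorem 3), and that collapse occurs for SD's own examples. An unconditional theorem covering those examples is therefore impossible.

Section 2 reviews earlier work, and Sect. 3 sets up the measures and the algorithm. Section 4 contains the convergence proof. Section 5 compares it with existing analyses and shows that it is sharp. Section 6 gives the counterexamples, and Sect. 7 concludes.

## 2 Background

### 2.1 Convergence of partitional clustering

Convergence proofs for hard clustering rest on the finiteness of the set of partitions (Selim and Ismail 1984). For FCM, Bezdek (1980) used the theorem of Zangwill (1969), and the statement was later corrected by Bezdek et al. (1987). Gan and Wu (2008) and SD followed this route for weighted algorithms. It is well known that the scatter matrices of the Gustafson–Kessel algorithm can become singular (Babuška et al. 2002).

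### 2.2 Block coordinate descent

The closest work in method is that of Tseng (2001, Theorem 4.1) and Razaviyayn et al. (2013, Theorem 2(b)). They take limits of all the intermediate points of a cycle and identify these limits through uniqueness of block minimizers. We borrow this argument and write it out in full. The rescaling step in Lemma 1(b) appears in SD's proof of their Theorem 3. It is also the classical way to prove uniqueness of the minimum-volume enclosing ellipsoid.

### 2.3 Notations

We write $\mathbb R_+=[0,\infty)$, $\mathcal H^d$ for the probability simplex in $\mathbb R^d$, and $\mathcal M^d$ for the symmetric positive definite $d\times d$ matrices. The symbol $\circ$ denotes the entrywise product, and a scalar function $g$ acts on vectors entrywise. We use the standard fact that $\log\det$ is strictly concave on $\mathcal M^d$.

## 3 Clustering with IPIN-based weighted dissimilarity measures

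### 3.1 The dissimilarity measures

Let $\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^d$ be a set of $n$ points with convex hull $\mathcal B$, and let the number of clusters satisfy $2\le c\le n$. For $\Sigma\in\mathcal M^d$ and $\mathbf w\in\mathcal H^d$, the dissimilarity between a data point $\mathbf x$ and a representative $\mathbf z\in\mathcal B$ is

$$
\phi_\Sigma\big(g(\mathbf w)\circ(\mathbf x-\mathbf z)\big),\qquad\text{where }\ \phi_\Sigma(\mathbf e)=h(\mathbf e^T\Sigma\mathbf e). \tag{1}
$$

**Definition 1** The measure (1) is *admissible* if $h:\mathbb R_+\to\mathbb R_+$ and $g:[0,1]\to\mathbb R_+$ are differentiable and strictly increasing, $h$ is convex, and at least one of the following holds:

- (i) $g$ is convex;
- (ii) the function (1) is strictly convex in $\mathbf w$ along every segment of $\mathcal H^d$ on which $g(\mathbf w)\circ(\mathbf x-\mathbf z)$ is not constant.

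For an admissible measure, $\phi_\Sigma$ is differentiable and strictly convex, being a strictly increasing convex function of a strictly convex quadratic.

### 3.2 Examples of admissible measures

*The examples of SD.* These take $h(s)=s$ or $e^s$, and $g(s)=s^\beta$, $e^s$ or $\exp(s^\beta)$ with $\beta>1$. All are admissible in every dimension, by (i).

*The printed hypotheses of SD.* Their Definition 1 requires $h$ and $g$ to be nonnegative and differentiable, and $g$ to be strictly increasing. It also requires (1) to be strictly convex or linear in $\Sigma$, strictly convex in $\mathbf z$, and strictly convex in $\mathbf w$, for all values of the other arguments.

**These hypotheses imply that $d=1$ and that the measure is admissible.** At $\mathbf z=\mathbf x=\mathbf x_1$, the function (1) is constant in $\mathbf w$. Hence $\mathcal H^d$ is a single point, so $d=1$ and (ii) holds trivially. Now (1) equals $h(\Sigma g(1)^2(x-z)^2)$ with $g(1)>0$. Convexity in $\Sigma$ makes $h$ convex. Strict convexity in $z$, for every $\Sigma>0$, makes $s\mapsto h(s^2)$ strictly convex on $\mathbb R_+$. This function has derivative zero at $0$, so it is strictly increasing, and therefore so is $h$.

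From now on, the measure is assumed to be admissible and $d$ is arbitrary.

### 3.3 Problem formulation and the algorithm

Fix $m\ge1$ and $\rho_1,\dots,\rho_c>0$. A *state* $p=(\mathbf U,\mathcal Z,\mathcal S,\mathcal W)$ has four blocks, numbered in this order:

1. a nonnegative $n\times c$ matrix $\mathbf U=[u_{ij}]$ with row sums $1$;
2. representatives $\mathbf z_1,\dots,\mathbf z_c\in\mathcal B$;
3. matrices $\Sigma_1,\dots,\Sigma_c\in\mathcal M^d$ with $\det\Sigma_j=\rho_j$;
4. weight vectors $\mathbf w_1,\dots,\mathbf w_c\in\mathcal H^d$.

Blocks 1, 2 and 4 range over compact sets. When $d=1$, blocks 3 and 4 each have only one possible value. The objective is the continuous function

$$
f(p)=\sum_{j=1}^c\sum_{i=1}^n u_{ij}^m\,d_{ij},\qquad d_{ij}=\phi_{\Sigma_j}(\mathbf e_{ij}),\qquad \mathbf e_{ij}=g(\mathbf w_j)\circ(\mathbf x_i-\mathbf z_j).
$$

A state is *optimal* in a block if no change of that block alone lowers $f$. It is *strictly optimal* in that block if every such change raises $f$.

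**Algorithm 1** (SD) Start from any $(\mathcal Z^0,\mathcal S^0,\mathcal W^0)$. For $t=1,2,\dots$, update the blocks in turn so that $p_k^t$ is optimal in block $k$, where

$$
\begin{aligned}
p_1^t&=(\mathbf U^t,\mathcal Z^{t-1},\mathcal S^{t-1},\mathcal W^{t-1}),&
p_2^t&=(\mathbf U^t,\mathcal Z^{t},\mathcal S^{t-1},\mathcal W^{t-1}),\\
p_3^t&=(\mathbf U^t,\mathcal Z^{t},\mathcal S^{t},\mathcal W^{t-1}),&
p_4^t&=(\mathbf U^t,\mathcal Z^{t},\mathcal S^{t},\mathcal W^{t}).
\end{aligned}
$$

We call the sequence $(p_4^t)$ a *run*. As in SD, speaking of this sequence presupposes that the updates exist and that no $\mathbf U^t$ has a zero column (their constraint (4b)). A sequence that terminates at a fixed point is continued as a constant, so termination needs no separate treatment.

For $m=1$, the membership update assigns each point to one nearest cluster. For $m>1$, the optimal rows follow the usual rule (Bezdek 1981). Row $i$ is supported on $\{j:d_{ij}=0\}$ if this set is nonempty. Otherwise $u_{ij}\propto d_{ij}^{-1/(m-1)}$, which is the equality case of Hölder's inequality

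$$
1=\sum_j u_{ij}\le\Big(\sum_j u_{ij}^m d_{ij}\Big)^{1/m}\Big(\sum_j d_{ij}^{-1/(m-1)}\Big)^{(m-1)/m}.
$$

Thus $u_{ij}=0$ forces $d_{ik}=0$ for some $k\ne j$. When $g(\mathbf w_k)$ has positive entries, this means $\mathbf x_i=\mathbf z_k$. We record the consequence.

**(Z)** *If $m>1$, a state is optimal in $\mathbf U$, and all $g(w_{kl})>0$, then each column of $\mathbf U$ has at most $c-1$ zeros.*

## 4 Convergence analysis

Define the weighted scatter matrices and a measure of their degeneracy by

$$
\mathbf C_j=\sum_{i=1}^n u_{ij}^m\,\mathbf e_{ij}\mathbf e_{ij}^T,\qquad
\kappa(p)=\begin{cases}\min_j\det\mathbf C_j,& d\ge2,\\[2pt] \min_j\sum_i u_{ij},& d=1.\end{cases}
$$

The function $\kappa$ is continuous and does not depend on $\mathcal S$. If $\kappa(p)>0$, then $\mathbf U$ has no zero column and all $g(w_{jl})$ are positive.

We first treat uniqueness in the partial optimization problems.

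**Lemma 1** *Let $\kappa(p)>0$.*

- *(a) If $p$ is optimal in $\mathcal Z$, it is strictly optimal in $\mathcal Z$.*
- *(b) If $p$ is optimal in $\mathcal S$, it is strictly optimal in $\mathcal S$.*
- *(c) If $p$ is optimal in $\mathcal S$ and in $\mathcal W$, it is strictly optimal in $\mathcal W$.*

*Proof* For fixed $\mathbf U$ the clusters decouple. Fix one cluster, drop its index $j$, and sum only over those $i$ with $u_i>0$. Put $\boldsymbol\gamma=g(\mathbf w)$ and $\mathbf v_i=\mathbf x_i-\mathbf z$.

(a) The map $\mathbf z\mapsto\boldsymbol\gamma\circ(\mathbf x_i-\mathbf z)$ is affine and injective, so the cost is strictly convex in $\mathbf z$.

Parts (b) and (c) are trivial for $d=1$. For $d\ge2$, the vectors $\mathbf e_i$ span $\mathbb R^d$, and hence so do the $\mathbf v_i$.

(b) The function $F(\mathbf M)=\sum_i u_i^m h(\mathbf e_i^T\mathbf M\mathbf e_i)$ is convex on $\mathcal M^d$. Since some $\mathbf e_i\neq\mathbf 0$, it decreases strictly when $\mathbf M$ is scaled down. Scaling down to determinant $\rho$ and using the optimality of $\Sigma$ gives

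$$
F(\mathbf M)>F(\Sigma)\qquad\text{whenever }\mathbf M\in\mathcal M^d\text{ and }\det\mathbf M>\rho. \tag{2}
$$

If $\Sigma'\ne\Sigma$ also has determinant $\rho$, their midpoint has larger determinant, by strict concavity of $\log\det$. Hence

$$
F(\Sigma)<F\big(\tfrac12(\Sigma+\Sigma')\big)\le\tfrac12F(\Sigma)+\tfrac12F(\Sigma'),
$$

so $F(\Sigma)<F(\Sigma')$.

(c) The cost is $\Psi(g(\mathbf w))$, where $\Psi(\mathbf y)=\sum_i u_i^m\phi_\Sigma(\mathbf y\circ\mathbf v_i)$. Since the $\mathbf v_i$ span, any change of $\mathbf y$ changes some $\mathbf y\circ\mathbf v_i$. Thus $\Psi$ is strictly convex. Under (ii), the same observation makes the cost strictly convex in $\mathbf w$, which settles that case.

Assume (i). Multiplying $\gamma_l>0$ by $r>1$ has the same effect on the cost as multiplying row $l$ and column $l$ of $\Sigma$ by $r$. By (2), this raises the cost. Hence $a_l:=\partial_l\Psi(\boldsymbol\gamma)\ge0$ for every $l$. For $\mathbf w'\ne\mathbf w$ in $\mathcal H^d$,

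$$
\Psi(g(\mathbf w'))-\Psi(\boldsymbol\gamma)>\sum_l a_l\big(g(w_l')-g(w_l)\big)\ge\sum_l a_l\,g'(w_l)(w_l'-w_l)\ge0 .
$$

The three inequalities use, in order, strict convexity of $\Psi$, convexity of $g$, and first-order optimality of $\mathbf w$. □

**Lemma 2** *For all $\varepsilon>0$ and $K\ge0$, the states with $\kappa\ge\varepsilon$ and $f\le K$ form a compact set.*

*Proof* The set is closed, since a limit of positive definite matrices of determinant $\rho_j>0$ is positive definite. It remains to bound $\Sigma_j$ when $d\ge2$. The matrices $\mathbf C_j$ are uniformly bounded and have determinant at least $\varepsilon$, so their eigenvalues have a common lower bound $\lambda>0$. By convexity, $h(s)\ge h'(1)(s-1)$, where $h'(1)\ge h(1)-h(0)>0$. Therefore

$$
\lambda\operatorname{tr}\Sigma_j\le\operatorname{tr}(\Sigma_j\mathbf C_j)=\sum_i u_{ij}^m\,\mathbf e_{ij}^T\Sigma_j\mathbf e_{ij}\le n+K/h'(1).\qquad\square
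$$

**Definition 2** The set $\mathcal T$ consists of the states that have no zero column in $\mathbf U$, are optimal in $\mathbf U$, and are strictly optimal in each of $\mathcal Z$, $\mathcal S$ and $\mathcal W$. A run *collapses* if $\kappa_t:=\kappa(p_2^t)=\kappa(p_3^t)$ tends to $0$.

This $\mathcal T$ is the set in SD's Eq. (13), with the unstarred $\mathcal Z$ in its last line read as $\mathcal Z^*$.

**Theorem 1** *Every run that does not collapse has a subsequence converging to a point of $\mathcal T$.*

*Proof* No update raises $f$, and $f\ge0$. So the four sequences $f(p_k^t)$ have a common limit $L$.

Choose a subsequence on which $\kappa_t\ge\varepsilon>0$. Lemma 2, applied to $p_2^t$ and $p_3^t$, confines both $\mathcal S^{t-1}$ and $\mathcal S^t$ to a compact set. Along a further subsequence, therefore, $p_k^t\to p_k$ for $k=1,2,3,4$. By continuity:

- $f(p_k)=L$, and $p_k$ is optimal in block $k$;
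- $p_{k-1}$ and $p_k$ agree outside block $k$, for $k=2,3,4$;
- $\kappa(p_2)=\kappa(p_3)\ge\varepsilon$.

Lemma 1(a) at $p_2$ gives $p_1=p_2$. Lemma 1(b) at $p_3$ gives $p_2=p_3$. Since $f(p_3)=f(p_4)$, the state $p_3$ is also optimal in $\mathcal W$, so Lemma 1(c) at $p_3$ gives $p_3=p_4$. The common limit is optimal in $\mathbf U$, is strictly optimal in the other blocks, and has $\kappa>0$. Hence it lies in $\mathcal T$. □

**Theorem 2** (Theorem 8 of SD) *Under the printed hypotheses of SD, every run, from any initial point, terminates at a point of $\mathcal T$ or has a subsequence converging to a point of $\mathcal T$.*

*Proof* By Sect. 3.2, the measure is admissible and $d=1$. By Theorem 1, it suffices to exclude collapse. If $m=1$, then $\mathbf U^t$ is a 0–1 matrix with no zero column, so $\kappa_t\ge1$. If $m>1$, the states optimal in $\mathbf U$ form a compact set, on which $\kappa>0$ by (Z) and $n\ge c$. Hence $\kappa_t=\kappa(p_1^t)$ is bounded away from zero. □

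## 5 Relationship with the existing convergence analyses

### 5.1 A comparative discussion

SD characterize the updates by first-order equations, argue their continuity from the closed graph theorem, and show that the composite map is closed. They then apply Zangwill's theorem. Theorem 1 passes to the limit directly in the inequalities that define the updates, which removes all of these steps. We know of no other proof of their theorem.

SD also use compactness of $\{\Sigma\in\mathcal M^d:\det\Sigma=\rho\}$, in their Theorem 3 and Lemma 1. For $d\ge2$ this set is unbounded, as $\operatorname{diag}(\rho/a,a,1,\dots,1)$ shows. Lemma 2 takes the place of that claim.

The two general theorems cited in Sect. 2.2 offer no shortcut. They assume a compact level set, which can fail here, and they take uniqueness of block minimizers as a hypothesis. Lemmas 1 and 2 supply both properties at the states where they are needed. Lemma 1(c) does so without convexity of the cost in $\mathbf w$, by using optimality in the matrix block.

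### 5.2 Necessity of the condition

**Lemma 3** *If $d\ge2$ and $p$ is strictly optimal in $\mathcal S$, then $\kappa(p)>0$.*

*Proof* Suppose $\mathbf C_j$ is singular. Then some $\mathbf a\ne\mathbf 0$ is orthogonal to every $\mathbf e_{ij}$ with $u_{ij}>0$. For $\mathbf b\perp\mathbf a$, the shear $\mathbf R=\mathbf I+\mathbf b\mathbf a^T$ has determinant $1$ and fixes these vectors. So $\mathbf R^T\Sigma_j\mathbf R$ is feasible and has the same cost as $\Sigma_j$. It differs from $\Sigma_j$ for large $\|\mathbf b\|$, because $\mathbf R\mathbf a=\mathbf a+\|\mathbf a\|^2\mathbf b$. This contradicts strict optimality. □

**Theorem 3** *A run has a subsequence converging to a point of $\mathcal T$ if and only if it does not collapse.*

*Proof* One direction is Theorem 1. Conversely, let $p_4^t\to p\in\mathcal T$ along a subsequence, and refine it so that $\mathcal W^{t-1}$ converges. The limit of $p_3^t$ agrees with $p$ outside $\mathcal W$ and has the same objective value $L$. By strict optimality it equals $p$. Hence $\kappa_t\to\kappa(p)$ along this subsequence. Finally, $\kappa(p)>0$, by Lemma 3 if $d\ge2$ and by Definition 2 if $d=1$. □

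### 5.3 Two cases without collapse

Call a run *regular* if $\kappa_t>0$ for every $t$. SD's explicit matrix update, their Eq. (11), requires this, since it inverts a matrix with the same kernel as $\mathbf C_j$.

**Corollary 1** *Let $d\ge2$ and $g(0)>0$. A run has a subsequence converging to a point of $\mathcal T$ in each of the following cases:*

- *(a) $m=1$ and the run is regular;*
- *(b) $m>1$, $n>c$, and the matrices $\Sigma_j^t$ are bounded.*

*Proof* (a) The representative $\mathbf z_j^t$ lies in the convex hull of its cluster. Otherwise, projecting it onto that hull in the inner product underlying (1) would lower the dissimilarity to every point of the cluster. Regularity therefore implies that the cluster lies in no affine hyperplane. So its unweighted scatter matrix $\mathbf P$ about its mean is positive definite. The scatter about $\mathbf z_j^t$ dominates $\mathbf P$, whence $\det\mathbf C_j\ge g(0)^{2d}\det\mathbf P$. Only finitely many clusters are possible, so the run does not collapse.

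(b) Boundedness provides limits $p_1,\dots,p_4$ along a subsequence, with $p_k$ optimal in block $k$. By (Z) at $p_1$, each column of their common membership matrix has at least two positive entries. So at $p_3$ each cluster has some $\mathbf e_{ij}\ne\mathbf 0$ with $u_{ij}>0$. This is the only consequence of $\kappa>0$ used in the proof of Lemma 1(b), so $p_3$ is strictly optimal in $\mathcal S$. By Lemma 3, $\kappa(p_3)>0$, and the run does not collapse. □

## 6 Counterexamples

### 6.1 Four points in the plane

Let $d=c=2$, $m>1$, $\rho_1=\rho_2=1$ and $h(s)=s$. Let $g$ be any convex function allowed by Definition 1. Take the data $(\pm1,0)$ and $(0,\pm1)$, and start from

$$
\mathbf z_1=\mathbf z_2=\mathbf 0,\quad \mathbf w_1=\mathbf w_2=(\tfrac12,\tfrac12),\quad \Sigma_1=\operatorname{diag}(1/a,a),\quad\Sigma_2=\operatorname{diag}(a,1/a),
$$

with $a>1$. Every update is unique, and one iteration proceeds as follows.

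1. The points $(\pm1,0)$ receive memberships $(u,v)$ and the points $(0,\pm1)$ receive $(v,u)$, where $u/v=a^{2/(m-1)}$.
2. Both representatives are weighted means, so they remain at $\mathbf 0$.
3. Here $\mathbf C_1=2g(\frac12)^2\operatorname{diag}(u^m,v^m)$. By the arithmetic–geometric mean inequality, the minimizer of $\operatorname{tr}(\Sigma\mathbf C_1)$ subject to $\det\Sigma=1$ is $\operatorname{diag}(1/a',a')$, where $a'=(u/v)^{m/2}=a^{m/(m-1)}$. The second cluster is symmetric.
4. Each cluster now has cost $2(uv)^{m/2}\big(g(w_1)^2+g(w_2)^2\big)$ as a function of its weights. Since $g^2$ is strictly convex, the weights remain at $(\frac12,\frac12)$.

Each iteration thus replaces $a$ by $a^{m/(m-1)}$. The run is regular and never terminates, and its matrices tend to infinity in norm. **It has no convergent subsequence.**

The example covers $g(s)=s^\beta$, the choice in SD's experiments. It also covers $g(s)=1+s$. That measure meets all of SD's printed hypotheses except strict convexity in $\mathbf w$ at $\mathbf z=\mathbf x$, which no measure can meet when $d\ge2$. Merely exempting that case therefore makes the unconditional theorem false.

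### 6.2 Power weights on arbitrary data

For power weights, the failure does not depend on symmetry of the data.

**Proposition 1** *Let $d\ge2$ and $g(s)=s^\beta$ with $\beta\ge1$. If some $\mathbf w_j^0$ is not uniform, then no regular run has a subsequence converging to a point of $\mathcal T$.*

*Proof* Fix this cluster and use the notation of Lemma 1. The weight update has the same effect on the cost as replacing $\Sigma^t$ by $\mathbf R\Sigma^t\mathbf R$, where $\mathbf R=\operatorname{diag}\big(g(w_l^t)/g(w_l^{t-1})\big)$. It does not raise the cost, so (2) at $p_3^t$ gives $\det\mathbf R\le1$. Hence

$$
\prod_l w_l^t\le\prod_l w_l^0<d^{-d}\qquad\text{for all }t. \tag{3}
$$

At a point of $\mathcal T$, Lemma 3 gives $\kappa>0$, so all $w_l>0$. Optimality in $\mathcal S$ implies that $\boldsymbol\gamma$ minimizes $\Psi$ among positive vectors with the same product. Thus $\gamma_l\,\partial_l\Psi(\boldsymbol\gamma)$ has a value $\mu$ independent of $l$. Summing over $l$ gives

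$$
\mu=\frac2d\sum_i u_i^m\,q_i\,h'(q_i)>0,\qquad q_i=\mathbf e_i^T\Sigma\mathbf e_i .
$$

Optimality in $\mathcal W$ makes $\partial_l\Psi(\boldsymbol\gamma)\,g'(w_l)=\mu\beta/w_l$ independent of $l$. So $\mathbf w$ is uniform, and (3) excludes it as a limit. □

## 7 Conclusion

The convergence theorem of Saha and Das follows from a uniqueness lemma, a trace bound and one passage to the limit. Under the printed hypotheses, which force $d=1$, it holds as stated. For the intended measures in higher dimensions, its conclusion holds exactly for the runs that do not collapse. Since collapse does occur, a guarantee for all data and all initial points would require changing the algorithm.
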